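# Covering a Matrix by Crosses: A Short Analysis of *GenDeR*

Claude

*Autonomous unpublished manuscript*

## Abstract

The GenDeR algorithm of He, Tong, Mei and Szymanski selects $k$ relevant and mutually dissimilar examples, given non-negative relevance scores and a non-negative symmetric similarity matrix. Its main guarantee is a $(1-1/e)$ approximation whenever the trade-off parameter satisfies $w\ge 2$. We give a short proof that uses neither submodularity nor the general greedy theorem. The objective is the total weight in the selected rows and columns of one matrix, so a union bound gives the required progress at each step. The same identity proves, in a few lines each, that the problem is NP-hard and that the objective is submodular for $w>0$ and monotone for $w\ge2$. The only external result these proofs use is the NP-completeness of Vertex Cover.

## 1 Introduction

A list of search results is of little use if all its entries say the same thing. *Diversified ranking* therefore rewards examples for their relevance and penalizes them for resembling one another.

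He et al. [6] model this trade-off by a quadratic objective and establish three results about it.

- Maximizing it is NP-hard (their Theorem 2.1). They reduce from Densest $k$-Subgraph, complementing both the graph and the solution.
- It is submodular for $w>0$ and monotone for $w\ge2$ (their Theorem 2.2). They prove this by two separate expansions of the quadratic form.
- For $w\ge 2$, their greedy algorithm attains at least $1-1/e$ times the optimum (their Lemma 3.1). This is their main guarantee. They derive it from the previous result and the theorem of Nemhauser, Wolsey and Fisher [13], omitting the check that the algorithm's scores are the marginal gains.

In this paper, we prove all three results at full strength from one picture: selecting an example crosses out a row and a column of a fixed matrix, and the objective is the weight crossed out. The guarantee then follows from the elementary argument for maximum coverage [7], which we give in full. Coverage functions and that argument are classical. Our contribution is to put the whole objective in this form, so that the separate calculations become unnecessary.

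Section 2 proves the identity and deduces hardness and diminishing returns. Section 3 analyzes the algorithm, and Section 4 gives two examples. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 The Coverage Formulation

We first recall the problem and rewrite its objective. Its hardness and properties are then read off from the new form.

### 2.1 Notation

The examples are indexed by $\{1,\dots,n\}$, and the budget is an integer $k$ with $1\le k\le n$. Throughout, the $n\times n$ similarity matrix $\boldsymbol S$ is symmetric and non-negative, the relevance vector $\boldsymbol r$ is non-negative, and $w>0$. The diagonal of $\boldsymbol S$ need not vanish. We write $\boldsymbol q=\boldsymbol S\boldsymbol r$.

A *cell* is an ordered pair $(i,j)$ of indices. The *cross* $\mathcal C_i$ is the set of cells in row $i$ or column $i$. A set $\mathcal T$ of examples *covers* the cells of $\mathcal C_{\mathcal T}=\bigcup_{i\in\mathcal T}\mathcal C_i$.

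### 2.2 Objective Function

The problem posed in [6] is

$$
\max_{|\mathcal T|=k}\ g(\mathcal T),\qquad 
g(\mathcal T)=w\sum_{i\in\mathcal T}q_ir_i-\sum_{i,j\in\mathcal T}r_iS_{i,j}r_j. \tag{1}
$$

Give each cell $(i,j)$ the weight $r_iS_{i,j}r_j$, and add a *bonus* of $(w-2)q_ir_i$ to each diagonal cell $(i,i)$. Let $\mu(\cdot)$ denote the total weight of a set of cells, bonuses included. Off-diagonal weights are always non-negative. If $w\ge2$, all weights are non-negative.

**Lemma 2.1. Cross Identity.** *For every set $\mathcal T$ of examples, $g(\mathcal T)=\mu(\mathcal C_{\mathcal T})$.*

*Proof.* Without bonuses, row $i$ weighs $q_ir_i$, and by symmetry so does column $i$. The rows and the columns indexed by $\mathcal T$ overlap in $\mathcal T\times\mathcal T$, so their union weighs

$$2\sum_{i\in\mathcal T}q_ir_i-\sum_{i,j\in\mathcal T}r_iS_{i,j}r_j.$$

The covered diagonal cells are the $(i,i)$ with $i\in\mathcal T$, and their bonuses turn the coefficient $2$ into $w$. $\square$

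In particular, the gain from adding an example is the uncovered weight of its cross:

$$
g(\mathcal T\cup\{x\})-g(\mathcal T)=\mu(\mathcal C_x\setminus\mathcal C_{\mathcal T}). \tag{2}
$$

### 2.3 The Hardness of Problem (1)

The Vertex Cover problem asks, given a graph on $n$ vertices and an integer $1\le k\le n$, whether some set of $k$ vertices meets every edge. It is NP-complete [9].

**Theorem 2.2.** *Problem (1) is NP-hard, even when $w=2$, $\boldsymbol r=\boldsymbol 1$ and $\boldsymbol S$ is the adjacency matrix of a simple graph.*

*Proof.* In this case each edge $\{i,j\}$ puts weight $1$ on the cells $(i,j)$ and $(j,i)$, and all other weights vanish. By Lemma 2.1, $g(\mathcal T)$ is twice the number of edges that $\mathcal T$ meets. So the optimum is twice the number of edges exactly when the graph has a vertex cover of size $k$. $\square$

### 2.4 Diminishing Returns of $g(\mathcal T)$

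We next recover Theorem 2.2 of [6]. It will not be needed in Section 3.

**Theorem 2.3. Diminishing Returns.**

> *(P1) For $w>0$, $g$ is submodular: if $\mathcal T_1\subseteq\mathcal T_2$ and $x\notin\mathcal T_2$, then $g(\mathcal T_1\cup\{x\})-g(\mathcal T_1)\ge g(\mathcal T_2\cup\{x\})-g(\mathcal T_2)$.*
>
> *(P2) For $w\ge2$, $g$ is monotone: if $\mathcal T_1\subseteq\mathcal T_2$, then $g(\mathcal T_1)\le g(\mathcal T_2)$.*

*Proof.* For (P1), use (2). Passing from $\mathcal C_x\setminus\mathcal C_{\mathcal T_1}$ to its subset $\mathcal C_x\setminus\mathcal C_{\mathcal T_2}$ removes only off-diagonal cells, since $(x,x)$ stays uncovered. These cells have non-negative weight.

For (P2), all weights are non-negative and $\mathcal C_{\mathcal T_1}\subseteq\mathcal C_{\mathcal T_2}$, so Lemma 2.1 gives the claim. $\square$

## 3 The Greedy Algorithm

We now recall GenDeR and prove its guarantee from Lemma 2.1.

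### 3.1 Algorithm Description

The algorithm keeps one score per example. We state it coordinate by coordinate.

---

**Algorithm 1** GenDeR (He et al. [6])

**Input:** $\boldsymbol S$, $\boldsymbol r$, $w\ge2$ and $k$.

1. Set $\boldsymbol q=\boldsymbol S\boldsymbol r$ and $\mathcal T=\emptyset$.
2. Set $s_x=wq_xr_x-S_{x,x}r_x^2$ for every $x$.
3. Repeat $k$ times:
   - (a) Choose $i\notin\mathcal T$ with the largest score, breaking ties arbitrarily, and put it in $\mathcal T$.
   - (b) Subtract $2r_iS_{x,i}r_x$ from $s_x$ for every $x$.

**Output:** $\mathcal T$, in order of selection.

---

### 3.2 Algorithm Analysis

In terms of the matrix, the algorithm always takes a cross with the most uncovered weight.

**Theorem 3.1. Near-Optimality.** *Let $w\ge2$, and let $\mathcal T^*$ be optimal for (1). The output $\mathcal T$ of Algorithm 1 satisfies*

$$g(\mathcal T)\ \ge\ \bigl(1-(1-1/k)^k\bigr)\,g(\mathcal T^*)\ \ge\ (1-1/e)\,g(\mathcal T^*).$$

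*Proof.* At the start of each round, every $x$ outside the current set $\mathcal T$ has score $s_x=\mu(\mathcal C_x\setminus\mathcal C_{\mathcal T})$. Indeed, Step 2 sets $s_x=g(\{x\})=\mu(\mathcal C_x)$. Selecting $i\ne x$ covers exactly two new cells of $\mathcal C_x$, namely $(i,x)$ and $(x,i)$, and Step 3(b) subtracts their weight.

Let $i$ be the next example selected. All weights are non-negative, so Lemma 2.1 and the union bound give

$$
g(\mathcal T^*)-g(\mathcal T)\ \le\ \mu(\mathcal C_{\mathcal T^*}\setminus\mathcal C_{\mathcal T})\ \le\sum_{x\in\mathcal T^*\setminus\mathcal T}s_x\ \le\ k\,s_i. \tag{3}
$$

By (2), selecting $i$ raises $g(\mathcal T)$ by $s_i$. Each round therefore leaves at most $1-1/k$ times the previous gap $g(\mathcal T^*)-g(\mathcal T)$. The gap starts at $g(\mathcal T^*)\ge0$, so after $k$ rounds it is at most $(1-1/k)^k g(\mathcal T^*)\le g(\mathcal T^*)/e$. $\square$

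For completeness, we also verify the costs stated in [6].

**Lemma 3.2. Complexity.** *Algorithm 1 uses $O(n^2+nk)$ arithmetic operations and $O(n^2+k)$ storage. If $\boldsymbol S$ is stored sparsely with $m$ non-zero entries, the bounds are $O(m+nk)$ and $O(m+n+k)$.*

*Proof.* Steps 1 and 2 take one pass over $\boldsymbol S$ and $O(n)$ further operations. Each round takes $O(n)$ operations. Besides $\boldsymbol S$, only three vectors and $\mathcal T$ are stored. $\square$

## 4 Examples

Two examples illustrate the picture. They show that the threshold in (P2) is sharp, and that the ratio in Theorem 3.1 is sharp at $w=2$. Both use $\boldsymbol r=\boldsymbol 1$.

### 4.1 A Path

Let $\boldsymbol S$ be the adjacency matrix of the path $1-2-3$. The cell weights are

$$
\begin{pmatrix} w-2&1&0\\ 1&2w-4&1\\ 0&1&w-2\end{pmatrix}.
$$

The middle cross weighs $2w=g(\{2\})$ and leaves only the corners uncovered. Adding example $1$ then gains $w-2$, so monotonicity fails for every $0<w<2$.

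### 4.2 A Bipartite Network

We adapt the standard tight instance for greedy coverage (see [7]). Let $w=2$, $k\ge2$ and $p=1-1/k$, and take examples $a_1,\dots,a_k,b_1,\dots,b_k$. Set

$$S_{a_t,b_j}=S_{b_j,a_t}=\frac{p^{t-1}}{2k},\qquad S_{b_j,b_j}=p^k,$$

with all other entries zero.

After $a_1,\dots,a_{t-1}$ have been selected, each remaining $a_u$ has score $p^{u-1}$, and each $b_j$ has score $p^k+\frac1k\sum_{u=t}^kp^{u-1}=p^{t-1}$. The algorithm may therefore select $a_1,\dots,a_k$, with value $\sum_{t=1}^k p^{t-1}=k(1-p^k)$. The crosses of $b_1,\dots,b_k$ weigh $1$ each, overlap only in cells of weight zero, and together cover all the weight. Hence the optimum is $k$, and the ratio is exactly $1-(1-1/k)^k$.

## 5 Related Work

Objectives that combine a graph cut with a redundancy penalty were used for summarization by Lin and Bilmes [11]. With similarities $r_iS_{i,j}r_j$, the objective (1) is the *generalized graph cut* function, whose monotonicity and submodularity for $w\ge2$ are recorded by Iyer et al. [8]. Chen and Kuhnle [4] analyze such objectives through curvature and obtain ratios better than $1-1/e$ when the penalty is small. For unweighted graphs, $\boldsymbol r=\boldsymbol 1$ and $w\ge1$, problem (1) is a rescaled case of the graph partitioning problem of Bonnet et al. [3]. Koana et al. [10] note that this family contains Partial Vertex Cover, and they derive submodularity from a formula for marginal gains.

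The ingredients of our proof come from the study of coverage. At $w=2$, Lemma 2.1 is the familiar count of the edges incident to a vertex set. Bilmes [2] discusses this function and its relation to graph cuts, which is the closest antecedent of the lemma that we know. Representing a set function as coverage with possibly negative weights is also standard; see Bach [1, §10.3]. Inequality (3) and the recurrence after it are the classical greedy analysis of maximum coverage, as in Hochbaum and Pathria [7]. The ratio itself goes back to [5, 13].

The shortest earlier route to Theorem 3.1 that we know is the one through submodularity, as in [6]. Once the proof of the theorem cited from [13] is included, it has five steps:

1. Expand the quadratic form to find the marginal gain.
2. Compare two such gains to obtain submodularity.
3. Bound the gain from below, using $\boldsymbol q=\boldsymbol S\boldsymbol r$ and $w\ge2$, to obtain monotonicity.
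4. Order $\mathcal T^*\setminus\mathcal T$, telescope $g(\mathcal T\cup\mathcal T^*)-g(\mathcal T)$, and apply both properties to bound the gap.
5. Solve the recurrence for the gap.

Our proof keeps the last step and replaces the first four by one count of rows and columns and one union bound. The same count explains the score update and replaces the two complementations in the hardness proof of [6].

*Remarks.* Property (P1) on its own already has a one-line folklore proof, since a quadratic with non-positive mixed coefficients is submodular. We claim no saving on that statement in isolation. The saving is in the proof of the guarantee, and in obtaining all three results from one identity.

The identity also lets other algorithms be applied to (1). For $w\ge2$, merge the cells $(i,j)$ and $(j,i)$ into an edge and regard the diagonal cells as loops. Then (1) is exactly the problem of choosing $k$ vertices to maximize the weight of the edges they meet, with non-negative weights and loops allowed. Manurangsi [12, Corollary 3] gives a polynomial-time $0.92$-approximation for that problem, based on semidefinite programming. It therefore applies to (1) for rational inputs with $w\ge2$. None of the proofs above depends on this.

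## 6 Conclusion

The GenDeR objective is the weight of a union of crosses, and the parameter $w$ affects only the diagonal. Non-negative off-diagonal weights give submodularity. For $w\ge2$ the diagonal is non-negative too, which gives monotonicity and the $(1-1/e)$ guarantee. At $w=2$ the problem contains Vertex Cover, which gives NP-hardness.
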